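# Sleep deprivation in event-triggered resilient scalar optimization with changing costs: The deterministic robustness threshold is 2f+1

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cyber–physical system; Distributed optimization; Event-triggering mechanism; Graph robustness; Sleep deprivation attack

## Abstract

Event-triggered resilient optimization is meant to save communication, but malicious agents can provoke events. This work asks when benign agents can follow changes in their own costs while refusing to be kept awake by attackers. We consider deterministic algorithms on synchronous directed networks with scalar convex costs. The benign agents must agree within an error range $c$ and approach the convex hull of their current minimizers. For both the $f$-total and the $f$-local attack model, $r$-robustness guarantees immunity to sleep deprivation if and only if $r\ge 2f+1$. For sufficiency, we design a one-hop algorithm that uses only $f$, $c$ and a strict upper bound $N$ on the network size. Each benign agent broadcasts $O(N(1+V/c))$ times, where $V$ is the path length of the benign minimizers, whatever the attack and the horizon. For necessity, we construct a graph that is both $2f$-robust and $(f+1,f+1)$-robust on which $f$ attackers force every algorithm that follows cost changes to broadcast forever, although no benign cost ever changes. We also show that no nonincreasing threshold makes the existing RDO-E algorithm, with step size $1/(k+1)$, both correct and immune.

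## 1. Introduction

Agents in a cyber–physical system (CPS) often have to choose a common operating point from private costs while some of them are compromised. Exact minimization of the average cost is then impossible in general. The standard substitute is agreement in the *safety interval*, the convex hull of the benign minimizers [1,2]. Local filtering achieves it on $(f+1,f+1)$-robust graphs against $f$ broadcasting attackers in total, and on $(2f+1)$-robust graphs against $f$ attackers per neighborhood [1,3].

To reduce communication, event triggers have been added to resilient consensus [4–6]. Liao et al. [7] brought them to optimization with the RDO-E algorithm, under the same two graph conditions. The analyses in [4,6,7] bound the disagreement, while the savings are assessed by simulating particular attack signals. The randomized method of [5] reaches quantized agreement in finite time for fixed inputs. However, an attacker may aim at the batteries of the agents rather than at their decision. This is known as a sleep deprivation attack [8].

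If the costs never change, a timer can defeat such an attack. A timer, though, gives up a main advantage of the recursion in [1]: it converges from any state, so it recovers after a change of costs. This suggests a question about the two graph conditions of [7]. *Can a network remain responsive to benign changes without letting attackers keep it awake?* We show that the two conditions give opposite answers.

The closest work outside control concerns long-lived agreement. Angluin, Fischer and Jiang [9] treat Byzantine consensus with finitely many input changes on complete networks. Dolev and Rajsbaum [10] study how often a long-lived decision must change. Dubois, Masuzawa and Tixeuil [11] bound the disruptions that Byzantine nodes cause in tree constructions. Tight conditions on directed graphs are known for one-shot agreement [12,13]. We know of no earlier attack-independent broadcast bound for changing inputs on robust graphs. The contributions are as follows.

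1. A counter-based algorithm keeps the benign states within $c$ of each other at all times and tracks the moving safety interval under either graph condition (Theorem 1). It needs a bound $N$ on the network size, but not the topology.
2. On $(2f+1)$-robust graphs, its broadcast count is bounded by the movement of the benign minimizers alone (Theorem 3). In contrast to [4,6,7], the saving is guaranteed against every admissible attack.
3. On a graph that is $2f$-robust and $(f+1,f+1)$-robust, no deterministic responsive algorithm has such a bound, even with full knowledge of the graph and unlimited memory (Theorem 2). The threshold is therefore exactly $2f+1$.

Section 2 formulates the problem, and Section 3 proves these results. Section 4 examines RDO-E, and Section 5 concludes. Table 1 lists the main symbols.

**Table 1.** Nomenclature.

| Symbol | Meaning |
|---|---|
| $\mathcal B$, $\mathcal M$ | Benign and malicious agents |
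| $x_i(k)$, $z_i(k)$ | State and local minimizer of agent $i$ |
| $\Psi(k)$, $c$ | Safety interval and error range |
| $N$ | Known integer larger than the number of agents |
| $\varepsilon$, $\eta$ | $c/40$ and $c/(40N)$ |
| $a_i^\pm$, $b_i^\pm$ | Step counters and relay counters |
| $H^\pm$ | Largest benign step counters |

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n$ agents. An agent *listens to* its in-neighbors. For $S\subseteq\mathcal V$, let $\mathcal Y_S^r$ consist of the members of $S$ with at least $r$ in-neighbors outside $S$.

**Definition 1** ([3]). The graph is *$r$-robust* if $\mathcal Y_{S_1}^r\cup\mathcal Y_{S_2}^r\neq\varnothing$ for all disjoint nonempty $S_1,S_2\subseteq\mathcal V$. It is *$(r,s)$-robust* if every such pair satisfies

$$\mathcal Y_{S_1}^r=S_1,\quad\text{or}\quad \mathcal Y_{S_2}^r=S_2,\quad\text{or}\quad |\mathcal Y_{S_1}^r|+|\mathcal Y_{S_2}^r|\ge s. \tag{1}$$

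### 2.2. Formulation of the optimization problem

At step $k=0,1,\dots$, agent $i$ has a private convex cost on $\mathbb R$ with a nonempty compact set of minimizers. The cost may change with $k$. The agent computes the smallest minimizer $z_i(k)$ locally.

The safety interval $\Psi(k)$ is the convex hull of all minimizers of the current benign costs. It contains $[m(k),M(k)]$, where

$$m(k)=\min_{i\in\mathcal B}z_i(k),\qquad M(k)=\max_{i\in\mathcal B}z_i(k).$$

We set $m(-1)=M(-1)=0$. A run is *eventually static* if the benign costs are constant from some step on.

### 2.3. Event-triggering mechanism

At each step, an agent chooses a state $x_i(k)$ and either broadcasts one message or stays silent. Messages arrive before the next step, and receivers know the sender.

An *algorithm* is any deterministic rule that bases these choices on the agent's costs so far and the messages it has received. The rule may depend on the time, the agent's identity and the graph.

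### 2.4. Attack models

Fix $f\ge1$. Malicious agents know everything and send arbitrary messages.

- In the *$f$-total model*, $|\mathcal M|\le f$, and each malicious agent sends the same message to all its out-neighbors.
- In the *$f$-local model*, each benign agent has at most $f$ malicious in-neighbors. We also allow these to send different messages to different receivers.

Every $f$-total attack is thus an $f$-local attack. We consider the two graph conditions used in [7].

**Condition T.** The attack is $f$-total and $\mathcal G$ is $(f+1,f+1)$-robust.

**Condition L.** The attack is $f$-local and $\mathcal G$ is $(2f+1)$-robust.

**Definition 2.** Fix a graph, an attack model and $c>0$. An algorithm is *$c$-responsive* if every eventually static run satisfies, for all $i,j\in\mathcal B$,

$$\limsup_{k\to\infty}|x_i(k)-x_j(k)|\le c,\qquad \limsup_{k\to\infty}\operatorname{dist}(x_i(k),\Psi(k))\le c. \tag{2}$$

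It is *quiet* if the benign agents broadcast finitely often in every eventually static run.

## 3. Main results

### 3.1. Algorithm design

An attacker can push a filtered average back and forth indefinitely. We therefore let the agents communicate the total distances travelled upward and downward, both of which only increase.

Each direction has two counters. The *step counter* advances when the agent wants to move and at most $f$ of its in-neighbors lag behind it. This waiting rule is related to network synchronizers [14]. The *relay counter* spreads progress by the $f+1$ echo rule of Srikanth and Toueg [15]. It pulls a lagging step counter only to $N$ units below the relayed value. An agent that is pulled along therefore cannot be mistaken for one that wants to go further.

Fix an integer $N>n$, and put $\varepsilon=c/40$ and $\eta=\varepsilon/N$. For each $\sigma\in\{+,-\}$, agent $i$ keeps integers $a_i^\sigma$ and $b_i^\sigma$. For each in-neighbor $j$ it also keeps two records:

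- $\hat a_j^\sigma$, the largest $a^\sigma$-entry received from $j$;
- $\hat b_j^\sigma$, the largest $a^\sigma$- or $b^\sigma$-entry received from $j$.

All counters and records start at zero. Messages other than four nonnegative integers are discarded.

**Algorithm 1** (agent $i$, step $k$).

1. Put $w_i(k)=\eta\,(a_i^+(k)-a_i^-(k))$. Let $x_i(k)$ be the point of $[w_i(k)-16\varepsilon,\ w_i(k)+16\varepsilon]$ nearest to $z_i(k)$.
2. *Request* direction $\sigma$ if $\sigma\,(z_i(k)-w_i(k))>9\varepsilon$. Requests are not transmitted.
3. Put $s_i^\sigma(k)=1$ if $\sigma$ is requested and at most $f$ in-neighbors have $\hat a_j^\sigma(k)<a_i^\sigma(k)$. Otherwise put $s_i^\sigma(k)=0$.
4. Let $\beta_i^\sigma(k)$ be the $(f+1)$-th largest record $\hat b_j^\sigma(k)$, or zero if there is none. Update

$$\begin{aligned}a_i^\sigma(k+1)&=\max\{a_i^\sigma(k)+s_i^\sigma(k),\ b_i^\sigma(k)-N\},\\ b_i^\sigma(k+1)&=\max\{b_i^\sigma(k),\ a_i^\sigma(k+1),\ \beta_i^\sigma(k)\}.\end{aligned} \tag{3}$$

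5. Broadcast the four new counters if at least one of them changed.

### 3.2. Convergence and optimality analysis

Assume Condition T or L. Put $\mathcal P=\mathcal V$ when working under T, and $\mathcal P=\mathcal B$ when working under L. All receivers hold the same records of an agent $j\in\mathcal P$, and we denote these by $a_j^\sigma(k)$ and $b_j^\sigma(k)$. They are nondecreasing and satisfy $a_j^\sigma\le b_j^\sigma$. For benign $j$ they equal the true counters.

Call $S\subseteq\mathcal P$ *closed* if it contains a benign agent and each benign member has at most $f$ in-neighbors in $\mathcal P\setminus S$.

**Lemma 1.** *Any two closed sets intersect.*

**Proof.** Suppose that $S_1$ and $S_2$ are closed and disjoint. Under T, the sets $\mathcal Y_{S_1}^{f+1}$ and $\mathcal Y_{S_2}^{f+1}$ contain only malicious agents, so all three alternatives in (1) fail. Under L, each member of either set has at most $f$ benign and at most $f$ malicious in-neighbors outside its set. This contradicts $(2f+1)$-robustness. ■

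The next three lemmas concern one direction, so we omit $\sigma$. Let $H(k)=\max_{i\in\mathcal B}a_i(k)$.

**Lemma 2.** *For benign $i$, $b_i(k)\le H(k)$. Moreover, $H(k+1)-H(k)\in\{0,1\}$, and this difference is zero if no benign agent requests the direction at step $k$.*

**Proof.** Use induction on $k$. Among any $f+1$ in-neighbors of a benign agent, one is benign. Hence $\beta_i(k)\le H(k)$, and the claims follow from (3). ■

The key fact is that any advance by $N$ units has the support of a closed set.

**Lemma 3.** *Let $k_2$ be the first step with $H(k_2)=H(k_1)+N$. There is a closed set $S$ such that $a_j(k_2)>H(k_1)$ for all $j\in S$, and each benign member of $S$ requests the direction at some step in $[k_1,k_2)$.*

**Proof.** Put $h=H(k_1)$ and

$$S_l=\{j\in\mathcal P: a_j(k_2)\ge h+l\},\qquad l=1,\dots,N.$$

These sets are nested, and each contains a benign agent. Since $N>n$, we have $S_l=S_{l+1}$ for some $l$. Call this set $S$.

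Let $i\in S$ be benign. For $k\in[k_1,k_2)$, Lemma 2 gives $b_i(k)-N<h$. In this interval, $a_i$ can therefore rise to a value above $h$ only by a unit increment with $s_i=1$. Since $a_i(k_1)\le h$ and $a_i(k_2)\ge h+l+1$, there is a step $k\in[k_1,k_2)$ with $a_i(k)=h+l$ and $s_i(k)=1$.

At that step, agent $i$ requests the direction, and at most $f$ of its in-neighbors have records below $h+l$. Every $j\in\mathcal P\setminus S$ has $a_j(k)\le a_j(k_2)<h+l$. Thus $S$ is closed. ■

**Lemma 4.** *For benign $i$ and all $k$, $H(k)-3N\le a_i(k)\le H(k)$.*

**Proof.** We may assume $h=H(k)-2N\ge0$. By Lemma 2, there is a step $k_1$ with $H(k_1)=h$. Take $k_2$ and $S$ from Lemma 3. Since $H$ grows by at most one per step, $k\ge k_2+N$.

For $t\ge k_2$, the set $L(t)=\{j\in\mathcal P:b_j(t)\le h\}$ is disjoint from $S$. By Lemma 1 it is not closed. While it contains a benign agent, some benign member therefore has $f+1$ in-neighbors with $b_j(t)>h$. By (3), that member leaves the set permanently.

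It follows that $L(k-1)$ contains no benign agent. Hence $a_i(k)\ge b_i(k-1)-N>h-N$. ■

Define $y(k)=\eta\,(H^+(k)-H^-(k))$. Lemma 4 gives

$$|w_i(k)-y(k)|\le3\varepsilon,\qquad i\in\mathcal B. \tag{4}$$

**Theorem 1.** *Let Condition T or L hold, and let the benign agents run Algorithm 1 with $N>n$. For all $i,j\in\mathcal B$ and all $k$, we have $|x_i(k)-x_j(k)|\le c$ and*

$$\min_{-1\le t\le k}\{m(t)+\eta(k-t)\}\ \le\ x_i(k)\ \le\ \max_{-1\le t\le k}\{M(t)-\eta(k-t)\}. \tag{5}$$

*In an eventually static run, $x_i(k)\in\Psi(k)$ for all large $k$. In particular, the algorithm is $c$-responsive.*

**Proof.** By (4) and Step 1, $|x_i-x_j|\le6\varepsilon+32\varepsilon\le c$.

For the lower bound in (5), put

$$u(k)=\eta\Big(\min_{i\in\mathcal B}a_i^+(k)-H^-(k)\Big)+16\varepsilon.$$

Lemma 4 gives $u-16\varepsilon\le w_i\le u-10\varepsilon$ for benign $i$.

Suppose first that $m(k)>u(k)-\varepsilon$. Then every benign agent requests $+$ and none requests $-$, so $H^-$ does not change. A benign agent with the smallest $a^+$ has only malicious in-neighbors behind it, so it increments. Thus $u(k+1)\ge u(k)+\eta$.

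Otherwise, Lemma 2 and $\varepsilon\ge2\eta$ give $u(k+1)\ge u(k)-\eta\ge m(k)+\eta$. In both cases,

$$u(k+1)\ge\min\{u(k),m(k)\}+\eta.$$

Since $u(0)\ge\eta$, induction yields $u(k)\ge\min_{-1\le t<k}\{m(t)+\eta(k-t)\}$. Step 1 gives

$$x_i(k)\ge\min\{z_i(k),\,w_i(k)+16\varepsilon\}\ge\min\{m(k),u(k)\},$$

which proves the lower bound. The upper bound is symmetric. In an eventually static run, the two bounds equal $m(k)$ and $M(k)$ for all large $k$. ■

### 3.3. Communication analysis for the f-total model

Condition T permits responsiveness. We now show that it does not permit responsiveness and quietness together.

Construct $\mathcal G_f$ from three disjoint cliques $A_0,A_1,A_2$ of $4f$ agents each. In each $A_s$, choose a set $W_s$ of $f$ *gateways*. Every clique agent listens to the rest of its clique and to the gateways of the other two. One further agent $\ell$ listens to all of $A_0$ and has no out-neighbors.

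**Lemma 5.** *The graph $\mathcal G_f$ is $2f$-robust and $(f+1,f+1)$-robust.*

**Proof.** Let $S_1,S_2$ be disjoint and nonempty, and suppose that $\mathcal Y^{2f}_{S_1}=\mathcal Y^{2f}_{S_2}=\varnothing$. If either set meets a clique, it contains at least $2f+1$ agents of that clique. If it contains $\ell$, it meets $A_0$. So each set meets a clique, and no clique meets both sets. One of the sets therefore meets exactly one clique. Its members in that clique listen to $2f$ gateways outside the set, a contradiction.

For the second claim, suppose that the first two alternatives in (1) fail with $r=f+1$. Then each $S_p$ has a member $i_p$ with at most $f$ in-neighbors outside $S_p$. If $i_p$ is a clique agent, $S_p$ contains at least $2f$ of the $3f$ gateways. This cannot hold for both sets, so we may assume that $i_1=\ell$ and that $S_2$ contains at least $2f$ gateways.

Then $|S_1\cap A_0|\ge3f$, and each of these agents has at least $2f\ge f+1$ in-neighbors in $S_2$. The third alternative holds. ■

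**Theorem 2.** *Consider any deterministic algorithm that is $c$-responsive on $\mathcal G_f$ under the $f$-total model. There is an $f$-total attack, with benign costs constant from step zero, under which the benign agents broadcast infinitely often and $x_\ell(k)$ does not converge.*

**Proof.** We use a three-scenario argument in the manner of [16]. The attackers cannot send different messages to different receivers, so they alternate between two behaviors over time.

For a sequence $\zeta$ with values in $\{0,5c\}$, let $R(\zeta)$ be the attack-free run with costs

$$|x|\ \text{ on }A_0\cup\{\ell\},\qquad |x-5c|\ \text{ on }A_1,\qquad |x-\zeta(k)|\ \text{ on }A_2.$$

Suppose that $W_s$ is made malicious and replays its messages from $R(\zeta)$. By induction on $k$, the other two cliques behave exactly as in $R(\zeta)$, whatever costs are given to $A_s\setminus W_s$ and $\ell$. We use this in three ways.

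*(a)* Make $W_2$ malicious, and give $A_2\setminus W_2$ the cost $|x|$. Call this run $R'(\zeta)$. Its benign costs are constant, and $\ell$ also behaves as in $R(\zeta)$. By (2), $\limsup|x_\ell-x_i|\le c$ in $R(\zeta)$ for all $i\in A_0\cup A_1$.

*(b)* If $\zeta$ is eventually $0$, make $W_1$ malicious and give $A_1\setminus W_1$ the cost $|x|$. Eventually $\Psi=\{0\}$. Hence $\limsup|x_i|\le c$ in $R(\zeta)$ for $i\in A_0$.

*(c)* If $\zeta$ is eventually $5c$, make $W_0$ malicious and give $A_0\setminus W_0$ and $\ell$ the cost $|x-5c|$. Eventually $\Psi=\{5c\}$. Hence $\limsup|x_i-5c|\le c$ in $R(\zeta)$ for $i\in A_1$.

Consequently, in $R'(\zeta)$,

$$\begin{aligned}\limsup x_\ell&\le2c&&\text{if $\zeta$ is eventually }0,\\ \liminf x_\ell&\ge3c&&\text{if $\zeta$ is eventually }5c.\end{aligned} \tag{6}$$

Fix any prefix $\zeta(0),\dots,\zeta(k-1)$ and consider its two constant continuations. If $A_0$ were silent from step $k$ on in both, agent $\ell$ would have the same states in both, contradicting (6). So every prefix has a finite extension that causes a new broadcast in $A_0$.

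By (6), it has a further finite extension during which $x_\ell$ is below $2.1c$ at one step and above $2.9c$ at another. Repeat these extensions indefinitely. Events up to a given step depend only on the prefix up to that step, so all of them occur in $R'(\zeta)$ for the limiting sequence $\zeta$. ■

**Remark 1.** A bounded response time forces a positive broadcast rate. Consider runs with costs in $\{|x|,|x-5c|\}$. Suppose that both quantities in (2) are at most $c$ at every step $k\ge T$ for which the benign costs are constant on $[k-T,k]$. Applying the argument above at step $(j+1)T$ gives an attack that forces a benign broadcast in every interval $[jT,(j+1)T)$. By (5), Algorithm 1 meets this hypothesis with $T=200N$.

**Remark 2.** The obstruction comes from the possibility of change. If the costs are known to be constant, with $|z_i|\le Z$ for a known $Z$, the agents can stop Algorithm 1 at step $\lceil Z/\eta\rceil$. By Theorem 1, they then agree within $c$ inside the safety interval.

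### 3.4. Communication analysis for the f-local model

Choose any reference sequences $\tilde z_i$ with $|\tilde z_i(k)-z_i(k)|\le\varepsilon$ for benign $i$, for example $\tilde z_i=z_i$. Put $\tilde z_i(-1)=0$ and define the path length

$$V(K)=\sum_{k=0}^{K}\max_{i\in\mathcal B}|\tilde z_i(k)-\tilde z_i(k-1)|.$$

The agents need not know these sequences. The freedom to choose them means that fluctuations of amplitude at most $c/40$ are not charged.

**Theorem 3.** *Let Condition L hold, and let the benign agents run Algorithm 1 with $N>n$. Under every attack, each benign agent broadcasts at most*

$$8N+1280\,N\,\frac{V(K)}{c} \tag{7}$$

*times in the first $K$ steps. In particular, the algorithm is quiet, and in an eventually static run the benign states become constant after finitely many steps.*

**Proof.** Here $\mathcal P=\mathcal B$, so closed sets consist of benign agents, and $\mathcal B$ itself is closed. Define

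$$\pi(k)=\max_{S\text{ closed}}\ \min_{i\in S}\tilde z_i(k),\qquad \Phi(k)=|\pi(k)-y(k)|.$$

We show that every large advance of the counters either moves $y$ toward $\pi$ or is paid for by movement of the minimizers.

Divide time into consecutive blocks, starting at step zero. A block that starts at $k$ ends at the first step $k'$ at which $H^+$ or $H^-$ has grown by $2N$ since $k$. The next block starts at $k'$.

Consider a completed block and put $v=V(k')-V(k)$. Then $|\pi(k')-\pi(k)|\le v$. For $t\in[k,k']$ we have $|y(t)-y(k)|\le2\varepsilon$. Using (4), we obtain for benign $i$

$$|w_i(t)-y(k)|\le5\varepsilon,\qquad |z_i(t)-\tilde z_i(k)|\le\varepsilon+v. \tag{8}$$

Suppose that $H^+$ grows by at least $N$ in the block. Lemma 3 gives a closed set whose members all request $+$ during the block. By Step 2 and (8), each member has $\tilde z_i(k)>y(k)+3\varepsilon-v$. Hence

$$\pi(k)-y(k)>3\varepsilon-v. \tag{9}$$

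Suppose that $H^-$ grows by at least $N$ in the block. In the same way, all members of some closed set have $\tilde z_i(k)<y(k)-3\varepsilon+v$. Every closed set meets this one by Lemma 1. Hence

$$\pi(k)-y(k)<-3\varepsilon+v. \tag{10}$$

We claim that

$$\Phi(k')\le\Phi(k)-\varepsilon+4v. \tag{11}$$

If $v>\varepsilon$, this follows from $\Phi(k')\le\Phi(k)+2\varepsilon+v$.

If $v\le\varepsilon$, then (9) and (10) are incompatible. So one of $H^+,H^-$ grows by $2N$ and the other by less than $N$. Thus $y$ moves by an amount in $(\varepsilon,2\varepsilon]$. By (9) or (10), it moves toward $\pi(k)$, which was more than $2\varepsilon$ away. This gives $\Phi(k')\le\Phi(k)-\varepsilon+v$ and proves (11).

Let $q$ blocks be completed by step $K$. Summing (11) and using $\Phi(0)\le V(0)$ gives $q\varepsilon\le4V(K)$. Also $H^+(K)+H^-(K)\le4N(q+1)$.

Each broadcast of a benign agent accompanies an increase in the sum of its four integer counters. By Lemma 2, this sum is at most $8N(q+1)$ at step $K$. Substituting $\varepsilon=c/40$ yields (7).

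In an eventually static run, take $\tilde z_i=z_i$. Then $V$ is bounded, so the counters and the states are eventually constant. ■

**Corollary 1.** *Let $f\ge1$ and $c>0$, and fix either attack model. Every $r$-robust graph admits a deterministic $c$-responsive and quiet algorithm if and only if $r\ge2f+1$.*

**Proof.** Recall that $f$-total attacks are $f$-local. Sufficiency follows from Theorems 1 and 3. If $r\le2f$, then $\mathcal G_f$ is $r$-robust by Lemma 5, and Theorem 2 applies. ■

**Remark 3.** Under Condition L, robustness enters only through Lemma 1. It therefore suffices that the attack is $f$-local and the benign subgraph is $(f+1)$-robust. This is the known condition for one-hop iterative Byzantine consensus [6,12]. Against attackers that send different messages to different receivers, quietness thus needs no more connectivity than those algorithms already do.

**Remark 4.** The order $V/c$ in (7) cannot be improved on graphs that have an agent $\ell$ without out-neighbors. Consider any $c$-responsive algorithm and no attack. Give $\ell$ the cost $|x|$ and all other agents the cost $|x-\zeta(k)|$. The others cannot tell whether $\ell$ is malicious, so (2) again implies (6). Applying the first extension step in the proof of Theorem 2 $q$ times gives at least $q$ broadcasts in total, with path length at most $5cq$. We do not claim that the factor $N$ is necessary.

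## 4. Case study

We now examine analytically whether tuning RDO-E can achieve the same effect. Take $f=1$, the step size $\alpha(k)=1/(k+1)$ suggested in [7], and a common effective edge weight $\omega\in(0,1/4)$. The update is

$$x_i(k+1)=x_i(k)+\omega\sum_{j\in\mathcal R_i(k)}\big(\hat x_j(k)-x_i(k)\big)-\alpha(k)d_i(k).$$

Here $d_i$ is a subgradient and $\hat x_j$ is the last value sent by $j$, with $\hat x_j(0)=x_j(0)$. The set $\mathcal R_i$ omits one largest in-neighbor value above $x_i$ and one smallest below $x_i$, when these exist.

Agent $i$ broadcasts when $|x_i(k+1)-\hat x_i(k)|>\tau(k+1)$. We allow any positive nonincreasing threshold $\tau$. The choice in [7] is $\tau(k)=c_0+c_1e^{-\delta k}$ with $c_0>0$.

**Proposition 1.** *Each of the following occurs on a $3$-robust graph with time-invariant convex costs and bounded subgradients.*

1. *If $\inf_k\tau(k)/\alpha(k)>0$, the states can converge arbitrarily far from the safety interval, without any attack.*
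2. *If $\inf_k\tau(k)/\alpha(k)=0$, one attacker can force a benign agent to broadcast infinitely often. If $\tau/\alpha\to0$, it can do so at all but finitely many steps.*
3. *If $\inf_k\tau(k)>0$, one attacker can force a benign agent to broadcast at every step.*

**Proof.** The complete graph $K_5$ is $3$-robust. Adding an agent with three in-neighbors preserves this property [3].

*Part 1.* On $K_5$, start all agents at zero with cost $\nu|x+R|$, where $R\ge1$ and $\nu>0$. While nobody broadcasts and $x_i>-R$, the quantity $e=-x_i$ satisfies

$$e(k+1)=(1-3\omega)e(k)+\nu\alpha(k).$$

Since $\alpha(k-s)\le(s+1)\alpha(k)$ for $0\le s\le k$, we obtain

$$0\le e(k)\le C\nu\alpha(k),\qquad C=\sum_{s\ge1}(s+1)(1-3\omega)^{s-1}.$$

Choose $\nu$ so that $C\nu<\min\{1,\inf\tau/\alpha\}$. Then nobody ever broadcasts and $x_i\to0$, whereas $\Psi=\{-R\}$.

*The attack for Parts 2 and 3.* Start from a core $K_5$. Unless stated otherwise, agents start at zero and have the cost $\max\{|x|-R,0\}$ with $R$ sufficiently large. The core then stays at zero. Add an attacker listening to three core agents, and an agent $p$ specified below. Finally, add a victim $v$ listening to one core agent, to $p$ and to the attacker.

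Suppose that $\hat x_p(k)=g>0$. A very large attack value makes the victim's consensus term at least $\omega(g-x_v)$. A very negative one makes it at most $-\omega x_v$. The two possible next states differ by at least $\omega g$. If $\omega g>2\tau(k)$, one of them triggers a broadcast.

*Part 2.* Let $p$ listen to three core agents and have the cost $|x-R|$, with $R>1/(2\omega)$. Then $x_p(k+1)=(1-2\omega)x_p(k)+\alpha(k)$, so $\hat x_p(k)\ge\alpha(k)-\tau(k)$ for $k\ge1$. The attack succeeds at every such step with $\tau(k)/\alpha(k)<\omega/(2+\omega)$.

*Part 3.* Put $g_0=\frac13\inf\tau$. Add agents $p_1,\dots,p_L$, where $p_j$ starts at $jg_0$ and listens to $p_{j-1},p_{j-2},p_{j-3}$. Here $p_0,p_{-1},p_{-2}$ denote core agents. Each update is a convex combination, so by induction $p_j$ stays within $3g_0$ of its initial value and never broadcasts. Take $p=p_L$ with $\omega Lg_0>2\tau(0)$. ■

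Parts 1 and 2 cover every threshold in this class. The threshold of [7] falls under Parts 1 and 3, and its variant with $c_0=0$ falls under Part 2.

Since $K_5$ is also $(2,2)$-robust, Part 1 shows that Theorems 3 and 4 of [7] do not hold as stated for $c_0>0$. Inequality (49) in that paper omits the triggering error.

## 5. Conclusion and future work

The two standard graph conditions for resilient optimization differ once attackers target communication and costs may change. On $(2f+1)$-robust graphs, benign broadcasts can be charged entirely to the movement of benign minimizers, apart from an additive term linear in the size bound. On some $(f+1,f+1)$-robust graphs, every deterministic responsive algorithm can be kept awake forever.

The guarantee here is the safety interval, and no closeness to the minimizer of the average cost is claimed. Open questions include the optimal dependence on $N$, an exact condition for each individual graph, and extensions to delays, randomized algorithms and vector decisions.

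## References

[1] Sundaram S, Gharesifard B. Distributed optimization under adversarial nodes. IEEE Trans Automat Control 2019;64(3):1063–76.

[2] Su L, Vaidya NH. Byzantine-resilient multiagent optimization. IEEE Trans Automat Control 2021;66(5):2227–33.

[3] LeBlanc HJ, Zhang H, Koutsoukos X, Sundaram S. Resilient asymptotic consensus in robust networks. IEEE J Sel Areas Commun 2013;31(4):766–81.

[4] Wang Y, Ishii H. Resilient consensus through event-based communication. IEEE Trans Control Netw Syst 2020;7(1):471–82.

[5] Wang Y, Ishii H. An event-triggered approach to quantized resilient consensus. Internat J Robust Nonlinear Control 2020;30(11):4188–204.

[6] Yuan L, Ishii H. Event-triggered approximate Byzantine consensus with multi-hop communication. arXiv:2204.08883; 2022.

[7] Liao Z, Wang S, Shi J, Li M, Zhang Y, Sun Z. Resilient distributed optimization for cyber–physical systems under adversarial environments: An event-based method. ISA Trans 2024;149:1–15.

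[8] Stajano F, Anderson R. The resurrecting duckling: Security issues for ad-hoc wireless networks. In: Security Protocols Workshop; 1999.

[9] Angluin D, Fischer MJ, Jiang H. Stabilizing consensus in mobile networks. In: Distributed Computing in Sensor Systems; 2006.

[10] Dolev S, Rajsbaum S. Stability of long-lived consensus. J Comput System Sci 2003;67(1):26–45.

[11] Dubois S, Masuzawa T, Tixeuil S. Bounding the impact of unbounded attacks in stabilization. IEEE Trans Parallel Distrib Syst 2012;23(3):460–6.

[12] Vaidya NH, Tseng L, Liang G. Iterative approximate Byzantine consensus in arbitrary directed graphs. In: ACM Symposium on Principles of Distributed Computing; 2012.

[13] Vaidya NH, Tseng L. Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309; 2026.

[14] Awerbuch B. Complexity of network synchronization. J ACM 1985;32(4):804–23.

[15] Srikanth TK, Toueg S. Optimal clock synchronization. J ACM 1987;34(3):626–45.

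[16] Fischer MJ, Lynch NA, Merritt M. Easy impossibility proofs for distributed consensus problems. Distrib Comput 1986;1(1):26–39.
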